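# THE DELAY-LINE NLMS ALGORITHM WITH DEPENDENT NOISE: STEADY-STATE FORMULAS UNIFORM IN FILTER LENGTH AND STEP-SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give formulas for the steady-state bias, mean-square deviation (MSD) and mean-square error (MSE) of NLMS with dependent noise. Their error bounds hold for every filter length $M$ and every step-size $\mu$ bounded away from 2. We assume tapped-delay-line regressors, short-memory signals with all moments finite, an input spectrum bounded away from zero, and a fixed positive regularization.

For every $\varepsilon>0$, the error in the MSE is $O(\mu^2M^{\varepsilon-1/2})$. The error in the bias and in the MSD is $O(\mu^2M^{\varepsilon})$. It falls to $O(\mu^2M^{\varepsilon-1/2})$ if the error of the infinite-length Wiener filter is uncorrelated with all input samples. Without that condition, the error in the bias need not vanish as $M$ grows.

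## 1. INTRODUCTION

Nascimento [12] showed that NLMS can be biased when the noise is uncorrelated with the regressor but depends on it. His theorem approximates the bias, MSD and MSE for a fixed filter length and $\mu\approx0$, without an error bound. For delay lines, we correct its first-order terms, extend the formulas to large step-sizes, and bound their errors uniformly in the length. This section sets up the problem and reviews the closest results.

### 1.1. The NLMS algorithm and its bias

Let $u(k)$ be the input and $y(k)$ the desired sequence, both real, stationary and zero-mean. Put

$$x_k=[\,u(k)\ \cdots\ u(k-M+1)\,]^T,\qquad R=\mathrm E\,x_kx_k^T,\qquad w_*=R^{-1}\mathrm E\,y(k)x_k .$$

The noise is $v(k)=y(k)-w_*^Tx_k$, with variance $\sigma_v^2$. For a constant $a>0$, NLMS computes

$$w_{k+1}=w_k+\mu g_ke(k)x_k,\qquad g_k=\frac1{a+\|x_k\|^2},\qquad e(k)=y(k)-w_k^Tx_k. \tag{1}$$

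The weight error is $\tilde w_k=w_*-w_k$. Although $\mathrm E\,v(k)x_k=0$, the vector

$$h=R_g^{-1}\,\mathrm E\,g_kv(k)x_k,\qquad R_g=\mathrm E\,g_kx_kx_k^T,$$

need not vanish. For slow adaptation the weights settle around $w^\circ=w_*+h$, which is the bias found in [12].

### 1.2. Small step-sizes and long filters

Small-step expansions for dependent data were developed in [16, 1, 3]. For Markovian linear recursions, the bias has been expanded to all orders [9], with explicit first-order remainders [11], and a steady-state Gaussian approximation is available [19]. The bounds in [9, 11] need $\mu$ to be small relative to the inverse mixing time of the data. Their constants grow with that time and with $\|R_g^{-1}\|$. For a delay line both are at least of order $M$.

Long filters have been studied separately. The high-dimensional limit in [7] assumes independent regressors. For delay lines, Clarkson and White [6] and Butterweck [4, 5] replace inner products of regressors by their means, without error bounds. The filter $H$ below comes from this approach, as do, for independent noise, the limiting MSE and the form of the limiting weight covariance.

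Our contribution is one set of finite-length formulas that covers both regimes and everything between them, for non-Gaussian signals and nonlinearly dependent noise. Unlike [12], we need neither uniform mixing nor bounded regressors. We do need the delay-line structure and assumptions A1 and A2 below.

## 2. NLMS AT ANY LENGTH AND STEP-SIZE

### 2.1. Assumptions and basic estimates

We write $\|Y\|_p=(\mathrm E\|Y\|^p)^{1/p}$, where $\|\cdot\|$ is the Euclidean or spectral norm. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$.

Let $\{\zeta_k\}$ be iid innovations and $\mathcal F_k=\sigma(\zeta_j:j\le k)$. A zero-mean sequence $s(k)=\Psi(\zeta_k,\zeta_{k-1},\dots)$ has *short memory* if all its moments are finite and

$$\big\|s(k)-\mathrm E[s(k)\mid\zeta_k,\dots,\zeta_{k-n+1}]\big\|_p=O(n^{-q})\quad\text{for all }p,q$$

(compare [17]). Replacing innovations of index at most $k-n$ by independent copies ("resampling") then changes $s(k)$ by $O(n^{-q})$ in $L^p$.

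**A1.** The sequences $u$ and $y$ have short memory, with the same innovations.

**A2.** The spectral density $S_u$ of $u$ is bounded away from zero.

Part of the theorem also uses the following condition.

**A3.** The error of the infinite-length causal Wiener filter is uncorrelated with $u(j)$ for every $j$.

For example, A3 holds if $u$ is a causally invertible ARMA process driven by iid noise, and $y$ is any causal function of $u$ and of noise independent of $u$.

Fix $\delta\in(0,1)$ and let $0<\mu\le2-\delta$. Constants may depend on the signal model, $a$, $\delta$ and auxiliary exponents, but **never on $M$ or $\mu$**, unless we say that $M$ is fixed. Put $\sigma_u^2=\mathrm E\,u^2(0)$, $\rho_j=\mathrm E\,u(j)u(0)/\sigma_u^2$ and $T=2M/\mu>M$.

We write $Y\prec b$ if $\|Y\|_p\le CT^\varepsilon b$ for all $p$ and all $\varepsilon>0$. Such bounds can be multiplied, and they survive maxima over polynomially many (in $T$) variables. A quantity is *negligible* if it is $\prec T^{-q}$ for every $q$.

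**Lemma 1.** *Let $X$ have rows $x_1^T,\dots,x_n^T$, with $n\ge M$. For deterministic $f$, all $j,k,p$ and all $\varepsilon>0$,*

$$\|f^Tx_k\|_p\le C\|f\|,\qquad \|x_k^Tx_j-M\sigma_u^2\rho_{k-j}\|_p\le C\sqrt M,$$
$$\|X\|_p\le CM^\varepsilon\sqrt n,\qquad \|X^TX-nR\|_p\le CM^\varepsilon\sqrt{nM},$$
$$\|Mg_k\|_p+\|(Mg_k)^{-1}\|_p\le C,\qquad \|M\sigma_u^2g_k-1\|_p\le CM^{-1/2}.$$

**Proof:** Let $|||Y|||$ be the $L^p$ norm of the Schatten $p$-norm, $p\ge2$. Matrix martingale differences satisfy $|||\sum\Delta_m|||^2\le(p-1)\sum|||\Delta_m|||^2$ [8, (4.5)]. Apply this to $\Delta_m=\mathrm E[Y-Y^{(m)}\mid\mathcal F_m]$, where $Y^{(m)}$ has $\zeta_m$ resampled. The sequence $\pi(i)=\|u(i)-u^{(0)}(i)\|_{2p}$ is summable. So, by Young's inequality,

$$|||Y-Y^{(m)}|||\le\sum_jc_j\pi(j-m)\ \text{ for all } m\quad\Longrightarrow\quad|||Y-\mathrm EY|||\le C\Big(\sum_jc_j^2\Big)^{1/2}.$$

The first two bounds follow directly.

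Next, $X=\sum_ju(j)\Pi_j$, with fewer than $2n$ terms. Each $\Pi_j$ has norm one and occupies at most $M$ consecutive rows. For $Y=X$ we may take $c_j=M^{1/p}$. For $Y=X^TX$, the product $\Pi_j^TX$ involves at most $M$ rows of $X$, so the bound just proved lets us take $c_j=CM^{1/2+2/p}$. Choosing $p$ large gives the second line.

Finally, $Mg_k\le2/\sigma_u^2$ outside an event of probability $O(M^{-q})$, and $Mg_k\le M/a$ always. Together with $M\sigma_u^2g_k-1=g_k(M\sigma_u^2-a-\|x_k\|^2)$, this gives the last line. ♢

We next write $n$ steps of (1) at once. For a deterministic reference $\hat w$, put $d_k=w_k-\hat w$. Let $\hat v$ and $\mathbf e$ have entries $y(k)-x_k^T\hat w$ and $e(k)$, for $1\le k\le n$. Let $G=\operatorname{diag}(g_k)$, let $K$ be the strictly lower triangular part of $XX^T$, and put $B=(\mu G)^{-1}+K$. Then

$$\mathbf e=(\mu G)^{-1}B^{-1}(\hat v-Xd_1),\qquad d_{n+1}=\Phi d_1+X^TB^{-1}\hat v, \tag{2}$$

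where $\Phi=I-X^TB^{-1}X$ is the product of the contractions $I-\mu g_kx_kx_k^T$.

With $2\lambda=(2-\mu)\min_k(\mu g_k)^{-1}$, we have $B+B^T\succeq XX^T+2\lambda I$. Applying this quadratic form to $B^{-1}f$ gives

$$\|B^{-1}\|\le1/\lambda,\qquad\|X^TB^{-1}\|^2\le1/(2\lambda). \tag{3}$$

Moreover,

$$I-\Phi^T\Phi=X^TB^{-T}(B+B^T-XX^T)B^{-1}X\succeq2\lambda\|B\|^{-2}X^TX. \tag{4}$$

Triangular truncation of an $n\times n$ matrix increases its norm by at most a factor $C\log 2n$. To see this, split the strict triangle dyadically into $\lceil\log_2n\rceil$ families of rectangles, each family having disjoint rows and disjoint columns. This fact is used for Kaczmarz iterations in [13].

**Lemma 2.** *For all $\eta>0$, $p$ and $q$, we have $\|\Phi\|_p\le Cn^{-q}$ whenever $n\ge T^{1+\eta}$. Recursion (1) has a stationary solution, which every deterministic initial condition approaches in each $L^p$. This solution satisfies $w_k\prec1$. Also, if $\varphi(k)\prec b$ is jointly stationary with $e(k)$, then*

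$$\|\varphi(k)e(k)\|_2\prec b. \tag{5}$$

**Proof:** We may assume that $n$ is large. Put $\tau=(n/T)^{1/3}$, which exceeds a fixed positive power of $n$. The interval contains at least $\tau^2/4$ disjoint blocks of length $n'=\lceil T\tau\rceil$. By Lemma 1, Markov's inequality and a union bound, outside an event of probability $O(n^{-q})$ every block satisfies

$$\tau^{-1/6}T\le(\mu g_k)^{-1}\le\tau^{1/6}T,\qquad cn'I\preceq X^TX\preceq\tau^{1/6}n'I.$$

On each such block, $\|B\|\le C\tau^{1/6}n'\log n$. By (4), its transition matrix has squared norm at most $1-c\tau^{-3/2}/\log^2n$. The full product thus has norm at most $\exp(-c\tau^{1/2}/\log^2n)$. On the exceptional event $\|\Phi\|\le1$, and the first claim follows.

Iterating (1) backwards now gives a series that converges in every $L^p$, with $\|w_k\|_p\le CT^2$. Two solutions differ by $\Phi$ times their initial difference. Use (2) and (3) with $\hat w=0$ and $n=\lceil T^{1+\eta}\rceil$. Since $1/\lambda\prec1/T$, we get $w_k\prec T^{\eta/2}$ for every $\eta$, that is, $w_k\prec1$.

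With $n=\lceil T\rceil$, (2) gives $\|\mathbf e\|^2/n\prec1$. By stationarity, $\mathrm E\,\varphi^2(k)e^2(k)\le\mathrm E[\max_{j\le n}\varphi^2(j)\,\|\mathbf e\|^2/n]$, which proves (5). ♢

In the proofs below, $w_k$ is the stationary solution.

### 2.2. Overview and main result

The proof has three steps:

1. Expand the steady-state moments to every order in $\mu$, with constants that grow more slowly than any power of $M$.
2. Approximate them for long filters, with absolute error nearly $M^{-1/2}$.
3. Interpolate between these estimates, so that the remainder is small in both $\mu$ and $1/M$.

The formulas have two ingredients. The first consists of finite-length coefficients. Put

$$v^\circ(k)=v(k)-h^Tx_k,\qquad\xi_k=g_kv^\circ(k)x_k,\qquad A_k=g_kx_kx_k^T,$$

so that $\mathrm E\,\xi_k=0$. Define $\beta$, $\Omega$, $J_0$ and $J_1$ by

$$\beta=-R_g^{-1}\sum_{j\ge1}\mathrm E\,A_j\xi_0,\qquad R_g\Omega+\Omega R_g=\sum_{j=-\infty}^{\infty}\mathrm E\,\xi_j\xi_0^T,$$
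$$J_0=\sigma_v^2+h^TRh,\qquad J_1=\operatorname{tr}(R\Omega)+2h^TR\beta-2\sum_{j\ge1}\mathrm E\,v^\circ(j)x_j^T\xi_0.$$

The second ingredient is a function of $\mu$ that does not depend on $M$. Let $z$ be the unit delay. Call a causal filter *smooth* if its coefficients decay faster than every power. By A1 and A2, $u=Q(z)\nu$, where $\nu$ is uncorrelated with unit variance, and $Q$ and $1/Q$ are smooth. Put

$$H(z)=1+\mu\sum_{j\ge1}\rho_jz^j.$$

On the unit circle, $\operatorname{Re}H=1-\mu/2+\mu S_u/(2\sigma_u^2)\ge\delta/2$. The lower bound extends to the disc, so $1/H$ is smooth. Define

$$W_\mu(z)=\frac{H(z)}{Q(z)}\sum_{j\ge0}\mathrm E\big[(H^{-1}y)(0)\,\nu(-j)\big]z^j,\qquad v_\mu=y-W_\mu u,$$
$$F(\mu)=\frac2{2-\mu}\,\mathrm E\big[v_\mu(0)\,(H^{-1}v_\mu)(0)\big].$$

Thus $W_\mu$ is the unique smooth filter for which $(H^{-1}v_\mu)(k)$ is uncorrelated with $u(k),u(k-1),\dots$. In particular, $W_0$ is the infinite-length Wiener filter. Under A3, $W_\mu=W_0$ for all $\mu$.

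The function $1/H$ is jointly $C^\infty$ in $\mu$ and frequency. Hence $F$ is $C^\infty$ on $[0,2-\delta]$, and $v_\mu$ has short memory uniformly in $\mu$.

**Theorem 1.** *Assume A1 and A2, and fix $a>0$, $\delta\in(0,1)$ and $\varepsilon>0$. Put $\kappa=1/2$ if A3 holds, and $\kappa=0$ otherwise. The following hold for all $M\ge1$, all $0<\mu\le2-\delta$ and every deterministic initial condition, with constants independent of $M$ and $\mu$.*

***Average value*** *(Euclidean norm):*

$$\lim_{k\to\infty}\mathrm E\,\tilde w_k=-h-\mu\beta+O(\mu^2M^{\varepsilon-\kappa}).$$

***Covariance*** *(nuclear norm)* ***and MSD:***

$$\lim_{k\to\infty}\operatorname{Cov}\tilde w_k=\frac{2\mu}{2-\mu}\,\Omega+O(\mu^2M^{\varepsilon-\kappa}),$$
$$\lim_{k\to\infty}\mathrm E\|\tilde w_k\|^2=\|h+\mu\beta\|^2+\frac{2\mu}{2-\mu}\operatorname{tr}\Omega+O(\mu^2M^{\varepsilon-\kappa}).$$

***MSE*** *(with or without A3):*

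$$\lim_{k\to\infty}\mathrm E\,e^2(k)=J_0+\mu J_1+\big[F(\mu)-F(0)-\mu F'(0)\big]+O(\mu^2M^{\varepsilon-1/2}).$$

In particular, the MSE equals $J_0+\mu J_1+O(\mu^2)$ uniformly in $M$.

For fixed $M$, the first-order coefficients are those that the methods of [16, 1, 9] produce, and we claim no novelty for them. They do differ from the ones printed in Theorem 1 of [12]. The mean has the opposite sign, and $\Omega$ involves $v^\circ$ and a two-sided sum. The terms containing $\beta$ and the last sum in $J_1$ are absent there.

### 2.3. An expansion that is uniform in the length

The idea is to treat $M$ consecutive updates as one. The resulting recursion has a memory of only a few steps, and its increments are nearly of size $\mu$ in operator norm.

**Lemma 3.** *Let $d_k=w_k-w^\circ$. For every $r\ge2$, each of $\mathrm E\,d_k$, $\mathrm E\,d_kd_k^T$ (in nuclear norm) and $\mathrm E\,e^2(k)$ has the form*

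$$\sum_{j<r}c_j\mu^j+O(M^\varepsilon\mu^r),\qquad c_j=O(M^\varepsilon),$$

*with $c_j$ independent of $\mu$ and $r$. The pairs $(c_0,c_1)$ are $(0,\beta)$, $(0,\Omega)$ and $(J_0,J_1)$, respectively.*

**Proof:** For a unit vector $f$, A2 and Lemma 1 give $\|f^Tx_k\|_2\ge c$ and $\|f^Tx_k\|_4\le C$. Hölder's inequality then gives $\mathrm E|f^Tx_k|\ge c$. Since $(\mathrm E|f^Tx_k|)^2\le(a+M\sigma_u^2)f^TR_gf$, we have $MR_g\succeq cI$. Lemma 1 now bounds $w^\circ=R_g^{-1}\mathrm E\,g_ky(k)x_k$, and all moments of $v^\circ(k)$, uniformly in $M$.

*The block recursion.* Divide time into blocks of length $M$. Let $\mathcal G_n$ be generated by the innovations up to the end of block $n$. Let $s_n=(1,d,dd^T)$, with $d$ taken at the start of block $n$. On such triples use the sum of the absolute value, the Euclidean norm and the nuclear norm. Linear maps carry the induced norms. By Lemma 2, $s_n\prec1$.

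By (2), there are random linear maps $P_n(\mu)$ and $Y_n(\mu)$ such that

$$s_{n+1}=s_n+\mu P_n(\mu)s_n,\qquad\|\mathbf e\|^2/M=Y_n(\mu)s_n.$$

Call a stationary, $\mathcal G_n$-adapted sequence of linear maps *regular* if it does not depend on $\mu$ and, for all $p,q,\varepsilon$:

- its $L^p$ norm is $O(M^\varepsilon)$;
- resampling all blocks up to $n-m$ changes its $n$th term by $O(M^\varepsilon m^{-q})$ in $L^p$.

Sums and products of regular sequences are regular.

We have $B^{-1}=\mu G(I+\mu KG)^{-1}$ and

$$(I+\mu KG)^{-1}=\sum_{j<r}(-\mu KG)^j+(-\mu KG)^r(I+\mu KG)^{-1}.$$

By Lemma 1, (3) and the truncation bound, each of $KG$, $(I+\mu KG)^{-1}$, $MG$, $X/\sqrt M$ and $\hat v/\sqrt M$ has $L^p$ norm $O(M^\varepsilon)$. Hence

$$P_n(\mu)=\sum_{j<r}\mu^jP_n^{(j)}+O(M^\varepsilon\mu^r)\quad\text{in every }L^p,$$

and likewise for $Y_n(\mu)$.

The coefficients are regular. Indeed, for $m\ge3$, resampling changes the data of block $n$ by $O((mM)^{-q})$. The coefficients are polynomials of bounded degree in those data and in the $g_k$, and $g_k$ is a Lipschitz function of $x_k$. So they change by $O(M^C(mM)^{-q})$, with $C$ independent of $q$.

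*Decoupling.* We use the Poisson-equation device [2]. For regular $Y$, put

$$\hat Y_0=\sum_{j\ge1}\big(\mathrm E[Y_j\mid\mathcal G_0]-\mathrm EY\big).$$

The $j$th term is $O(M^\varepsilon j^{-q})$, and resampling blocks up to $-m$ changes it by $O(M^\varepsilon(j+m)^{-q})$. Thus $\hat Y$ is regular.

Telescope $s_0$ into its past increments, and note that $\mathrm E(Y_0-\mathrm EY)s_{-j}\to0$. Stationarity gives

$$\mathrm E\,Y_0s_0=\mathrm EY\,\mathrm Es+\mu\,\mathrm E\,\hat Y_0P_0(\mu)s_0. \tag{6}$$

Each $\hat YP^{(j)}$ is regular. Induction on $r$ therefore yields

$$\mathrm E\,Y_0s_0=\Big(\mathrm EY+\sum_{1\le j<r}\mu^jL_j\Big)\mathrm Es+O(T^\varepsilon\mu^r), \tag{7}$$

with deterministic maps $L_j=O(M^\varepsilon)$ that do not depend on $\mu$.

*Solving for the moments.* Stationarity also gives $\mathrm E\,P_0(\mu)s_0=0$. Since $\mathrm E\,\xi_k=0$,

$$\mathrm EP^{(0)}(1,d,\Sigma)=-M\,(0,\ R_gd,\ R_g\Sigma+\Sigma R_g).$$

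As a map of $(d,\Sigma)$, this has a bounded inverse. For the matrix component, that follows from $MR_g\succeq cI$ and the formula $\int_0^\infty e^{-tMR_g}(\cdot)e^{-tMR_g}dt$. Applying (7) to each $P^{(j)}$, we obtain

$$\mathrm Es=(1,0,0)+\sum_{1\le j<r}\mu^jL_j'\,\mathrm Es+O(T^\varepsilon\mu^r),\qquad L_j'=O(M^\varepsilon).$$

Substituting this identity into itself $r$ times expands $\mathrm Es$. Then (7) expands the MSE. Going one order further and using $\mu T^\varepsilon\le CM^\varepsilon$ (for $\varepsilon\le1$) replaces $T^\varepsilon$ by $M^\varepsilon$.

*The first coefficients.* For fixed $M$, the coefficients are determined by the behavior as $\mu\to0$. We may therefore compute them with blocks of length one, allowing constants to depend on $M$. In that case $P_0^{(0)}(1,0,0)=(0,\xi_0,0)$, and (6) and (7) give

$$\mathrm E\,Y_0s_0=\mathrm EY\,\mathrm Es+\mu\sum_{j\ge1}\mathrm E\,Y_j(0,\xi_0,0)+o(\mu).$$

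Apply this to the first two moments of $d_{k+1}=d_k+\mu(\xi_k-A_kd_k)$. With $\Sigma=\mathrm E\,d_kd_k^T$,

$$R_g\,\mathrm E\,d_k=-\mu\sum_{j\ge1}\mathrm E\,A_j\xi_0+o(\mu),\qquad R_g\Sigma+\Sigma R_g=\mu\sum_{j=-\infty}^\infty\mathrm E\,\xi_j\xi_0^T+o(\mu).$$

Finally, apply it to $e^2(k)=(v^\circ(k)-x_k^Td_k)^2$. Since $\mathrm E\,v^\circ(k)x_k=-Rh$, the result is $J_0+\mu J_1+o(\mu)$. ♢

### 2.4. The MSE of a long filter

In this subsection and the next, fix $\eta>0$ and put $L=\lceil T^\eta\rceil$ and $N=\lceil T^{1+\eta}\rceil$. We absorb fixed powers of $T^\eta$ into $\prec$. This is harmless, since $\eta$ is arbitrary and the conclusions do not involve it. Let $\hat w$ contain the first $M$ coefficients of $W_\mu$. Then $y(k)-x_k^T\hat w=v_\mu(k)+O(M^{-q})$ in every $L^p$.

**Lemma 4.** *We have $\mathrm E\,e^2(k)-F(\mu)\prec M^{-1/2}$. For $0\le i<M$, entry $i$ of $\mathrm E\,w_k-\hat w$ is $\prec(1+i)M^{-1/2}$.*

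**Proof:** Let $0\le i<M$ and $\ell=i+2L$. From (1),

$$e(k)+\sum_{j=1}^{\ell}\mu g_{k-j}x_k^Tx_{k-j}\,e(k-j)=y(k)-x_k^Tw_{k-\ell}.$$

By Lemma 1, the $j$th coefficient differs from $\mu\rho_j$ by $\prec M^{-1/2}$. Hence (5) gives

$$(He)(k)=y(k)-x_k^Tw_{k-\ell}+\varrho(k),\qquad\|\varrho(k)\|_2\prec(1+i)M^{-1/2}. \tag{8}$$

Let $\varphi=u(-i)$, or let $\varphi=v_\mu(0)$ and $i=0$. For $t\le-i-2L$ and every $j$, the difference $\mathrm E[\varphi u(j)\mid\mathcal F_t]-\mathrm E\,\varphi u(j)$ is negligible. There are two cases:

- If $j\ge t+L$, both factors are, up to negligible errors, functions of innovations after time $t$.
- If $j<t+L$, then $u(j)$ is $\mathcal F_{t+L}$-measurable, and $\mathrm E[\varphi\mid\mathcal F_{t+L}]$ is negligible.

Now apply $H^{-1}$ to (8), multiply by $\varphi$ at $k=0$, and take expectations. The preceding remark lets us replace each delayed weight vector by its mean. Let $\bar W(z)$ have coefficient vector $\mathrm E\,w_k$, and put $\chi=H^{-1}(W_\mu-\bar W)u$. We obtain

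$$\mathrm E\,\varphi e(0)-\mathrm E\,\varphi\,(H^{-1}v_\mu)(0)-\mathrm E\,\varphi\chi(0)\prec(1+i)M^{-1/2}. \tag{9}$$

Take $\varphi=u(-i)$. The second term vanishes by the definition of $W_\mu$. Stationarity gives $\mathrm E\,g_0e(0)x_0=0$, so the first term equals $\mathrm E(1-M\sigma_u^2g_0)u(-i)e(0)\prec M^{-1/2}$. Therefore

$$\mathrm E\,u(-i)\chi(0)\prec(1+i)M^{-1/2}.$$

This also holds for $i\ge M$, because $\|\chi(0)\|_2\prec1$.

As $1/Q$ is smooth, the same bound holds for $\mathrm E\,\nu(-i)\chi(0)$. This is coefficient $i$ of $Q(W_\mu-\bar W)/H$. Multiplying by the smooth filter $H/Q$ proves the claim on $\mathrm E\,w_k$.

The correlations $\mathrm E\,v_\mu(0)\nu(-i)$ decay faster than every power, so $\mathrm E\,v_\mu(0)\chi(0)\prec M^{-1/2}$. Taking $\varphi=v_\mu(0)$ in (9) gives

$$\mathrm E\,v_\mu(0)e(0)-\tfrac{2-\mu}{2}F(\mu)\prec M^{-1/2}.$$

Finally, stationarity of $\|w_k-\hat w\|^2$ gives the energy relation [18]

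$$\mathrm E\,g_0(2-\mu g_0\|x_0\|^2)e^2(0)=2\,\mathrm E\,g_0e(0)\big(y(0)-x_0^T\hat w\big).$$

Multiply by $M\sigma_u^2$ and use Lemma 1 and (5). This gives $(2-\mu)\mathrm E\,e^2(0)-2\,\mathrm E\,v_\mu(0)e(0)\prec M^{-1/2}$, which completes the proof. ♢

### 2.5. The weights of a long filter

Let $V_n$ be the $n\times n$ autocorrelation matrix of the sequence $v_0=y-W_0u$.

**Lemma 5.** *Under A3,*

$$\mathrm E\,w_k-\hat w\prec M^{-1/2},\qquad\Big\|\operatorname{Cov}w_k-\frac{\mu}{2-\mu}\,\frac{V_M}{M\sigma_u^2}\Big\|_*\prec M^{-1/2}.$$

**Proof:** *A simpler matrix.* Use (2) with $n=N$. Put

$$\lambda_0=\frac{(2-\mu)M\sigma_u^2}{2\mu},\qquad B_0=\lambda_0I+K+\tfrac12\operatorname{diag}(\|x_k\|^2),\qquad D=X^TB_0^{-1}.$$

Here $\lambda_0$ is of order $T$. For every realization, $B_0+B_0^T=XX^T+2\lambda_0I$, so (3) holds for $B_0$ and $\lambda_0$.

Lemma 1 gives $B-B_0\prec TM^{-1/2}$, and hence $X^TB^{-1}-D\prec(TM)^{-1/2}$. Let $\mathbf v$ have entries $v_0(1),\dots,v_0(N)$. Since $\Phi$ is negligible,

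$$w_{N+1}-\hat w-D\mathbf v\prec M^{-1/2},\qquad\Phi_0:=I-DX\prec M^{-1/2}. \tag{10}$$

Also $D\mathbf v\prec1$, so it suffices to find the first two moments of $D\mathbf v$.

*Removing the dependence of the noise.* Let $Z$ list the $O(N)$ samples of $u$ and $v_0$ that enter $D\mathbf v$. Let $Z'$, independent of $Z$, be the same list with $u$ and $v_0$ taken from two independent copies of the model. By A3, $Z$ and $Z'$ have equal covariance matrices.

Let $\psi$ be $f^TD\mathbf v$ or $(D\mathbf v)^T\Theta D\mathbf v$, with $\|f\|\le1$ and $\|\Theta\|\le1$. We claim that

$$\mathrm E\,\psi(Z)-\mathrm E\,\psi(Z')\prec T^{-1/2}. \tag{11}$$

First partial derivatives of $X$ and $\mathbf v$ have norm at most one. The first and second derivatives of $B_0$ are bounded by $C\|X\|\log2N$ and $C\log2N$, and higher ones vanish. We always have $\|B_0^{-1}\|\le C/T$. So at any point where $\|X\|,\|\mathbf v\|\le b\sqrt T$ with $b\ge1$, the partial derivatives of $\psi$ of order $j\le3$ are at most

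$$C(b\log2N)^C\,T^{-j/2}. \tag{12}$$

Replace each sample by its conditional expectation given the latest $L$ innovations. This changes $\psi$ and the covariances negligibly. Each sample is now independent of the collection of all samples at time distance at least $L$.

We interpolate as in Stein's method [15], using $Z(t)=\sqrt t\,Z+\sqrt{1-t}\,Z'$:

$$\frac d{dt}\mathrm E\,\psi(Z(t))=\frac12\sum_i\mathrm E\Big[\Big(\frac{Z_i}{\sqrt t}-\frac{Z_i'}{\sqrt{1-t}}\Big)\partial_i\psi(Z(t))\Big].$$

Write $j\sim i$ if the time distance between samples $i$ and $j$ is less than $L$. Expand $\partial_i\psi$ to first order about the point obtained by setting $Z_j=0$ for all $j\sim i$. The constant term is independent of $Z_i$ and contributes zero.

In each linear term $Z_iZ_j\partial_{ij}\psi$, set to zero all samples of $Z$ at distance less than $2L$ from sample $i$. The expectation then factors, and we restore those samples afterwards.

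Each of these operations alters $O(L)$ coordinates. Thus $\|X\|,\|\mathbf v\|\prec\sqrt T$ uniformly on all the segments involved, and (12) gives

$$t^{-1/2}\,\mathrm E\,Z_i\partial_i\psi(Z(t))-\sum_{j\sim i}\mathrm E[Z_iZ_j]\,\mathrm E\,\partial_{ij}\psi(Z(t))\prec L^2T^{-3/2}.$$

The same holds for $Z'$, with $1-t$ in place of $t$. The second-order terms cancel up to negligible errors. Summing over the $O(N)$ indices and integrating in $t$ proves (11).

By duality, we may now compute both moments under $Z'$. There $\mathrm E\,D\mathbf v=0$, and the second moment is $\mathrm E\,DV_ND^T$.

*The shift structure.* Let $U_n$ be the $n\times n$ lower shift matrix. As in displacement theory [10], consider

$$DU_N-U_MD=(X^TU_N-U_MX^T)B_0^{-1}+D(U_NB_0-B_0U_N)B_0^{-1}.$$

The matrix $X^TU_N-U_MX^T$ consists of input samples in its first row and last column, and is zero elsewhere. Its Frobenius norm is $\prec\sqrt T$.

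Entry $(i,j)$ of $U_NB_0-B_0U_N$ is $0$, $\frac12$ or $1$ times

$$u(i-M)u(j+1-M)-u(i)u(j+1).$$

Its Frobenius norm is therefore $\prec T$. Hence $\|DU_N-U_MD\|_F\prec T^{-1/2}$. Since $\|D\|_F\le\sqrt{M/(2\lambda_0)}\le C$, telescoping gives

$$\|DU_N^jD^T-U_M^jDD^T\|_*\prec jT^{-1/2}.$$

A computation like (4) shows that $2\lambda_0DD^T=I-\Phi_0\Phi_0^T$. By (10), $\|DD^T-I/(2\lambda_0)\|_*\prec1/M$.

Finally, $V_n$ is a combination of the powers $U_n^j$ and their transposes, with rapidly decaying coefficients that do not depend on $n$. Summing gives $\|DV_ND^T-V_M/(2\lambda_0)\|_*\prec M^{-1/2}$, as required. ♢

### 2.6. Proof of Theorem 1

By Lemma 2, the limits are the moments of the stationary solution. Lemma 3 gives the mean and covariance formulas with $\kappa=0$, because $2\mu/(2-\mu)=\mu+O(\mu^2)$.

For the remaining claims, let $\Delta(\mu)$ be one of

$$\mathrm E\,e^2(k)-F(\mu),\qquad\mathrm E\,w_k-\hat w,\qquad\operatorname{Cov}w_k-\frac\mu{2-\mu}\,\frac{V_M}{M\sigma_u^2}.$$

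We consider the last two only under A3, when $\hat w$ does not depend on $\mu$. By Lemma 3 and the smoothness of $F$, for every $r$,

$$\Delta(\mu)=\sum_{j<r}c_j\mu^j+O(M^\varepsilon\mu^r). \tag{13}$$

Put $\mu_0=M^{-1/(2r)}$. For $\mu\ge\mu_0/2$ we have $T\le4M^2$, so Lemmas 4 and 5 give $\Delta(\mu)=O(M^{\varepsilon-1/2})$.

On $[\mu_0/2,\mu_0]$, the polynomial in (13) is therefore $O(M^{\varepsilon-1/2})$. Lagrange interpolation at $r$ equally spaced points of this interval gives

$$c_j\mu_0^j=O(M^{\varepsilon-1/2}),\qquad j<r. \tag{14}$$

For $\mu\le\mu_0$, insert (14) in (13). For $\mu\ge\mu_0$, bound $\Delta(\mu)$, $c_0$ and $c_1\mu$ separately. In both cases,

$$\Delta(\mu)-c_0-c_1\mu=O\big((\mu/\mu_0)^2M^{\varepsilon-1/2}\big)=O\big(\mu^2M^{\varepsilon+1/r-1/2}\big).$$

Take $r$ large and rename $\varepsilon$. With the coefficients identified in Lemma 3, this proves the MSE formula, and the mean formula under A3.

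For the covariance, $c_0=0$ and $c_1=\Omega-V_M/(2M\sigma_u^2)$. By (14), $c_1=O(M^{\varepsilon-1/2})$. Thus

$$\operatorname{Cov}w_k=\mu\Omega+\frac{\mu^2}{2-\mu}\,\frac{V_M}{2M\sigma_u^2}+O(\mu^2M^{\varepsilon-1/2})=\frac{2\mu}{2-\mu}\,\Omega+O(\mu^2M^{\varepsilon-1/2}).$$

The MSD equals $\|\mathrm E\,\tilde w_k\|^2+\operatorname{tr}\operatorname{Cov}\tilde w_k$. Its formula follows because $h+\mu\beta=O(M^\varepsilon)$. ♢

## 3. VERIFICATION

We examine three cases that can be computed by hand.

**An exactly solvable case.** Let $u(k)$ be iid symmetric signs. Let $y(k)$ be iid Gaussian and independent of $u$, with variance $\sigma_v^2>0$. Put $\mu'=\mu M/(a+M)$. Conditionally on $u$, the covariance $\mu'\sigma_v^2I/(M(2-\mu'))$ is preserved by every update. The exact MSD is therefore $\mu'\sigma_v^2/(2-\mu')$.

Here $h=\beta=0$ and $\Omega=\sigma_v^2I/(2(a+M))$, so Theorem 1 gives $\mu'\sigma_v^2/(2-\mu)$. The difference is of order exactly $\mu^2/M$. Hence the power $\mu^2$ is optimal, and the exponent $1/2$ cannot be raised above 1.

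**A nonlinear plant.** Let $u$ be Gaussian with unit variance and $\rho_j=\rho^{|j|}$, where $0<\rho<1$. Let $y=u+\alpha(u^3-3u)$, with $\alpha\ne0$. Then A1–A3 hold. The noise $\alpha(u^3-3u)$ is a function of the input, with autocorrelation $\sigma_v^2\rho^{3|j|}$. Since $H(z)=(1-(1-\mu)\rho z)/(1-\rho z)$,

$$F(\mu)=\frac{2\sigma_v^2(1-\rho^4)}{(2-\mu)(1-\rho^4+\mu\rho^4)}.$$

If $\mu=1$ and $\rho^4>1/2$, Lemma 4 shows that every sufficiently long filter has an MSE below $\sigma_v^2$. Effects of this kind are known in equalization [14]. The MSE expression in [12], which only adds nonnegative terms to $\sigma_v^2$, cannot describe them.

**The role of A3.** Keep this input and let $y(k)=u(k+2)$. After a shift of the innovations, A1 and A2 hold. Put $\theta=(1-\mu)\rho$. Then

$$H^{-1}(y-\theta^2u)=(1+\theta z)(1-\rho z)y,$$

which at time $k$ is uncorrelated with $u(k),u(k-1),\dots$. Therefore $W_\mu=(1-\mu)^2\rho^2$. By Lemma 4, the first mean weight tends to this value as $M\to\infty$. The limit is not affine in $\mu$, so the formula for the average value cannot hold with any $\kappa>0$ under A1 and A2 alone.

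## 4. CONCLUSION

For delay-line NLMS under A1 and A2, we obtained steady-state formulas that retain the normalization bias exactly and have remainders of order $\mu^2$ at every length, up to a factor $M^\varepsilon$. The MSE remainder also vanishes as the filter grows, at every step-size bounded away from 2. Under A3, so do the remainders for the bias and the MSD. The best power of $M$ in these remainders lies between $-1$ and $-1/2$, and we have not determined it. Inputs with spectral zeros are not covered.
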